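# How Many Flows Does a Fingerprint Need? When Activity Graphs meet Sparsification

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Nadege framework of Lesfari and Giroire merges the network flows of a host into a layered activity graph, and describes each node by the return probabilities of a lazy random walk. A host with $n$ identifiers can have far more than $n$ distinct flows. We ask how many of them must be kept, with new weights, to preserve this fingerprint at every node and every time.**

**For absolute error $\varepsilon$, the answer is $\Theta(n\min\{n,1/\varepsilon\})$. The upper bound extends to all weighted graphs, where spectral sparsification gives $O(n/\varepsilon^2)$. For relative error, the answer depends on the number of layers. If flows have $f$ edges and all stationary probabilities are at least $1/\kappa$, with $\kappa\ge n\log n$, it is**

$$\Theta_f\Big(n\min\Big\{n,\ \frac{\kappa^{\gamma}}{\varepsilon\log\kappa}\Big\}\Big),\qquad \gamma=\log_2\Big(1+\cos\frac{\pi}{2f}\Big).$$

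**For $\kappa=\Theta(n)$, fixed $\varepsilon$, and the five layers of Nadege, it is $\Theta(n^{1.944\ldots}/\log n)$. One deterministic algorithm attains both upper bounds.**

## I. Introduction

Traffic monitors often retain only some flow records, and give them larger weights to stand for the rest [8]. The effect on volume statistics is well understood, since these are linear in the weights. Graph-based detectors use features that are not linear.

In Nadege [13], each flow of a host is a path through successive layers of identifiers, such as addresses and ports. The superposition of these paths is the *activity graph*. Its *intrinsic fingerprint* lists, for every node, the probabilities that a lazy random walk is back at that node after $1,2,\dots$ steps. We ask how small a reweighted subset of the flows can be if it must have almost the same fingerprint.

Two notions of accuracy are natural. Absolute error controls distances between feature vectors. However, the entries of a fingerprint decrease from $1/2$ to a stationary probability, which is $1/n$ on average. If features are rescaled or read on a logarithmic scale, relative error is the relevant notion.

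Our starting point is that the walk forgets its past whenever it visits the host. Once the traffic share of each identifier is fixed, the choice of flows affects only the walks that avoid the host. These die out at a rate that depends only on the number of layers. The competition between this rate and the holding probability $1/2$ produces the exponent $\gamma$.

We make three contributions.

- We prove that every weighted graph has a reweighted subgraph with $O(n/\varepsilon)$ edges that preserves all lazy return probabilities within $\varepsilon$, at all times. The error is smaller at nodes that the walk leaves quickly. The same holds when whole flows are selected instead of edges.
- We deduce that $O(n\kappa^\gamma/(\varepsilon\log\kappa))$ flows preserve the fingerprint of an activity graph within a factor $1\pm\varepsilon$.
- We construct bags of flows that match both bounds, including the factor $1/\log\kappa$.

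Section II discusses earlier work. Section III presents the algorithm and its guarantees, and Section IV the lower bounds. Section V concludes, and the proofs are in Appendix VI.

## II. Related work

**Return probabilities as features.** Zhang et al. [17] built graph kernels on return probabilities. Lesfari and Giroire [13] adapted them to activity graphs by making the walk lazy. Neither work considers discarding flows. Fitz-Gibbon et al. [9] sparsify graphs by numerically minimizing a diffusion error averaged over time and initial conditions. We know of no earlier tight size bound for preserving return probabilities, under either notion of error.

**Spectral sparsifiers.** A Laplacian can be approximated within $1\pm\varepsilon$ using $O(n/\varepsilon^2)$ edges [4]. This extends to sums of positive semidefinite matrices [6], and hence to flows. Reis and Rothvoss [16] obtained such sparsifiers by repeated partial coloring. Jambulapati, Reis and Tian [10] added exact preservation of degrees, and Lau, Wang and Zhou [12] made the method deterministic. Stronger notions of approximation control all powers of the walk matrix [1], [2], and optimal-size constructions are known [3], [12]. These operator-norm guarantees give size $O(n/\varepsilon^2)$ for our absolute problem.

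**Beyond the quadratic rate.** Effective resistances can be preserved with $n\,\mathrm{polylog}(n)/\varepsilon$ edges [5], [7], [12]. The idea, found in [11] and [5], is that a spectral error of $\sqrt\varepsilon$ is affordable if the first-order change is controlled separately. We use this idea, together with the partial coloring theorem and the iteration of [12]. Two further estimates are needed here. One controls the first-order change at infinitely many times by a few linear constraints. The other bounds the second-order change in terms of the node being observed. We also use two classical tools: the Doob transform [14] and the resolvent calculus for Ritt operators [15].

TABLE I: Main symbols.

| Symbol | Description |
|---|---|
| $n$, $f$, $r$ | Number of nodes, edges per flow, host node |
| $p_v$, $\pi_v$ | Load and stationary probability of $v$ |
| $\kappa$ | Upper bound on $1/\min_v\pi_v$ |
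| $h_t(v)$ | Return probability at time $t$ |
| $k_t(v)$ | Probability of returning while avoiding $r$ |
| $\theta$, $\rho$, $\gamma$ | $\cos\frac{\pi}{2f}$, $\frac{1+\theta}{2}$, $\log_2(1+\theta)$ |

## III. Framework description

We first state the problem and isolate the part of the fingerprint that depends on the choice of flows. We then show how to preserve that part.

### A. Preliminaries and Notation

Graphs are undirected and loopless, with nonnegative weights $w_{uv}$, adjacency matrix $J$, degrees $d_v$ and degree matrix $D$. The normalized Laplacian is $\widetilde{\mathcal L}=I-D^{-1/2}JD^{-1/2}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the trace norm, and $e_v$ for a coordinate vector. Logarithms are in base 2. The letters $c,C$ denote positive absolute constants that may change between occurrences. Table I lists the other symbols.

### B. Activity Graphs and Sub-bags

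Fix $f\ge2$ and disjoint layers $l_0=\{r\},l_1,\dots,l_f$. Let $\ell(v)$ be the index of the layer of $v$. A *flow* is a path $(u_0,\dots,u_f)$ with $u_i\in l_i$.

**Definition 1.** *(Activity graph, after [13]): A bag is a finite set of distinct flows with positive weights, of total weight $W$. Its activity graph has the nodes that occur in the flows. The weight of an edge is the total weight of the flows that use it. The load $p_v$ is the total weight of the flows through $v$, divided by $W$.*

The lazy walk has transition matrix $R=\frac12(I+JD^{-1})$, and we put $h_t(v)=R^t[v,v]$. The intrinsic fingerprint of range $\tau$ consists of the vectors $i_v=(h_1(v),\dots,h_{\tau+1}(v))$. The stationary probability $\pi_v$ equals $p_v/(2f)$ in layers $0$ and $f$, and $p_v/f$ elsewhere. Since the walk can stay put and $R$ has nonnegative eigenvalues,

$$h_t(v)\ge\max\{2^{-t},\pi_v\}.\tag{1}$$

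**Definition 2.** *(Sub-bag): A sub-bag is a subset of the flows, with new positive weights, that covers every node. Its size is its number of flows, and its quantities are marked with primes. It has absolute error $\varepsilon$ if $|h'_t(v)-h_t(v)|\le\varepsilon$ for all $v$ and $t$. It has relative error $\varepsilon$ if $|h'_t(v)-h_t(v)|\le\varepsilon h_t(v)$ for all $v$ and $t$.*

Let $M_f^{\rm abs}(n,\varepsilon)$ be the least $m$ such that every bag with at most $n$ nodes has a sub-bag of size at most $m$ and absolute error $\varepsilon$. Define $M_f^{\rm rel}(n,\kappa,\varepsilon)$ likewise for relative error, over the bags that also satisfy $\min_v\pi_v\ge1/\kappa$. We assume throughout that $\kappa\ge n>f$ and $0<\varepsilon\le1/2$. If the weights count $B$ flow records, one may take $\kappa=2fB$.

### C. Splitting the Fingerprint at the Host

Put

$$\theta=\cos\frac\pi{2f},\qquad \rho=\frac{1+\theta}2=2^{\gamma-1},\qquad \sigma_v=\sin\frac{\pi\ell(v)}{2f}.$$

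Note that $3/4<\gamma<1$. The *tilted graph* is obtained by deleting $r$ and multiplying each remaining weight $w_{uv}$ by $\sigma_u\sigma_v$. It may be disconnected. Let $k_t(v)$ be the probability that the lazy walk on the activity graph, started at $v$, is at $v$ at time $t$ without having visited $r$. In particular, $k_t(r)=0$.

**Proposition 1.** *There are numbers $\varphi_t(i)\in[0,1]$, depending only on $f,t,i$, such that*

$$h_t(v)=k_t(v)+p_v\,\varphi_t(\ell(v)).\tag{2}$$

*The tilted graph has degrees $\theta\sigma_v^2d_v$. If $L$ is $\theta/(1+\theta)$ times its normalized Laplacian, then for $v\ne r$,*

$$k_t(v)=\rho^t\,(I-L)^t[v,v].\tag{3}$$

So if the loads are kept, any error in the return probabilities of the tilted graph is damped by $\rho^t$. The tilted graph may mix arbitrarily slowly, so we need a guarantee that is uniform in time.

### D. Flow Thinning

We work in a more general setting. Let $G=G_1+\dots+G_m$ be a sum of weighted graphs on $n$ common nodes, and suppose that $G$ has positive degrees. The *pieces* $G_i$ may be single edges or tilted flows. Fix $\beta\in(0,1/2]$ and let $L=\beta\widetilde{\mathcal L}$, whose spectrum lies in $[0,1]$. Define

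$$q_t(v)=(I-L)^t[v,v],\qquad g_t(v)=(I+tL)^{-1}[v,v]\le1.$$

Thus $g_t(v)$ is the return probability at a geometric time of mean $t$. The first-order change of $q_t(v)$ is described by the symmetric matrix

$$Y_{v,t}=-\sum_{j=0}^{t-1}y_j\,y_{t-1-j}^T,\qquad y_j=L^{1/2}(I-L)^je_v.$$

**Lemma 1.** *Let $v$ be a node.*

*(a) $\sum_{t\ge0}\|Y_{v,t+1}-Y_{v,t}\|_*\le C$.*

*(b) Let $E$ be symmetric with $\|E\|\le1/14$, and suppose that $L'=L+L^{1/2}EL^{1/2}$ has spectrum in $[0,1]$. Then, for all $t$,*

$$\big|(I-L')^t[v,v]-q_t(v)-\operatorname{tr}(EY_{v,t})\big|\le C\|E\|^2g_t(v).$$

Part (a) says that the whole sequence $(Y_{v,t})_t$ traces a curve of bounded length. Cut this curve into $K$ arcs of equal length, and pick one time from each arc that contains a term of the sequence. Every $Y_{v,t}$ is then within $C/K$, in trace norm, of the matrix at a picked time. We call these times a *$K$-net* for $v$. We cancel the first-order change on the nets with the following known result.

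**Lemma 2.** *(Lau, Wang and Zhou [12, Theorem 1.1]): Let $A_1,\dots,A_m$ be positive semidefinite $n\times n$ matrices with $\sum_iA_i\preceq I$. Let $\mathcal H\subseteq\mathbb R^m$ be a subspace of dimension at least $4m/5$. A deterministic polynomial-time algorithm finds $x\in[-1,1]^m\cap\mathcal H$ with $\Omega(m)$ coordinates equal to $\pm1$ and $\|\sum_ix_iA_i\|\le16\sqrt{n/m}$.*

**Algorithm 1** Flow Thinning

**Input:** Pieces $G_1,\dots,G_m$, parameters $\beta$ and $\eta\in(0,1]$
**Output:** A reweighted subset of the pieces

While the current number $m$ of pieces exceeds $C_0n/\eta$, for a large absolute constant $C_0$:

1. Let $L_i$ be the Laplacian of $G_i$, multiplied by $\beta$ and by $D^{-1/2}$ on both sides. Set $L=\sum_iL_i$ and $A_i=L^{\dagger/2}L_iL^{\dagger/2}$, where $\dagger$ denotes the pseudoinverse.
2. For each $v$, choose a $\lfloor m/(10n)\rfloor$-net $T_v$ for the current $L$.
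3. Let $\mathcal H$ consist of the $x$ such that $\sum_ix_iG_i$ has all degrees zero and $\sum_ix_i\operatorname{tr}(A_iY_{v,t})=0$ for all $v$ and $t\in T_v$.
4. Take $x$ from Lemma 2. Change its sign if it has more coordinates $+1$ than $-1$.
5. Replace each $G_i$ by $(1+x_i)G_i$, and discard the pieces with $x_i=-1$.

**Theorem 1.** *Algorithm 1 keeps $O(n/\eta)$ pieces and preserves all degrees. For every node $v$ and every $t\ge0$, its output satisfies*

$$|q'_t(v)-q_t(v)|\le\eta\,g_t(v)+\eta^{3/2}.\tag{4}$$

Take single edges as pieces, $\beta=1/2$ and $\eta=\varepsilon/2$. Then $O(n/\varepsilon)$ edges preserve all lazy return probabilities of any weighted graph within $\varepsilon$.

### E. Size Guarantees

We now run Algorithm 1 on the tilted flows.

**Theorem 2.** *The following bounds hold with a constant $C$ independent of $f$.*

*(a) $M_f^{\rm abs}(n,\varepsilon)\le Cn\min\{n,1/\varepsilon\}$. The sub-bag can be chosen so that $|h'_t(v)-h_t(v)|\le\varepsilon\rho^t$. Hence $\|i'_v-i_v\|\le2f\varepsilon$ for every range $\tau$.*

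*(b) $M_f^{\rm rel}(n,\kappa,\varepsilon)\le Cn\min\Big\{n,\ \dfrac{\kappa^\gamma}{\varepsilon\log\kappa}\Big\}$.*

*In both cases, all loads are preserved exactly.*

Both features of (4) matter in (b). An error of order $\sqrt\eta$, which is what spectral approximation provides, would lead to $n\kappa^{2\gamma}/\varepsilon^2$ flows. That is always more than the trivial bound $n^2$. The factor $g_t(v)$ accounts for the further saving of $\log\kappa$.

By (1)–(3), times with $\rho^t\le\varepsilon/\kappa$ need no control once the loads are preserved. The nets therefore need only cover $t=O(f^2\log(\kappa/\varepsilon))$. In the real-arithmetic model, the algorithm is then polynomial in the size of the bag, $n$ and $\log(\kappa/\varepsilon)$.

## IV. Worst-case evaluation

We test these guarantees on two explicit families of bags. The lower bounds apply to every sub-bag, whether or not it preserves loads.

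### A. Evaluation setup

**Block bags.** All flows share one path from $r$ to layer $f-2$. The last two layers form $b$ disjoint copies of $K_{s,s}$, with one flow of weight 1 for each edge of these copies.

**Scan bags.** These have integer parameters $s,N,t$ and three kinds of flows.

- There are $s$ *sessions* of weight 1, pairwise disjoint except at $r$. The node of session $i$ in layer $f-1$ is $a_i$.
- There are $N$ further nodes in layer $f$, called *targets*. For each $i$ and each target $v$, a *probe* of weight $\omega=1/(tN)$ follows session $i$ up to $a_i$ and ends at $v$.
- One *background* flow meets the others only at $r$. Its weight is used to set the total $W$.

### B. Results and Discussions

**Theorem 3.** *(a) If $n\ge2f$, then $M_f^{\rm abs}(n,\varepsilon)\ge cn\min\{n,1/\varepsilon\}$.*

*(b) For each $f\ge2$ there are $c_f>0$ and $n_f$ such that, for $n\ge n_f$,*

$$M_f^{\rm rel}(n,\kappa,\varepsilon)\ge c_f\,n\min\Big\{n,\ \frac{\kappa}{\log\kappa},\ \frac{\kappa^\gamma}{\varepsilon\log\kappa}\Big\}.$$

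The middle term is $\Omega(n)$ if $\kappa\ge n\log n$, and it is at least the last term if $\varepsilon\ge\kappa^{\gamma-1}$. Comparing with Theorem 2 gives our main result.

**Corollary 1.** *Let $n\ge n_f$. If $\kappa\ge n\log n$ or $\varepsilon\ge\kappa^{\gamma-1}$, then*

$$M_f^{\rm rel}(n,\kappa,\varepsilon)=\Theta_f\Big(n\min\Big\{n,\ \frac{\kappa^\gamma}{\varepsilon\log\kappa}\Big\}\Big).$$

**The critical time.** The obstruction appears at $t\approx\log\kappa$, where the two bounds in (1) meet. If a target keeps few probes, a walk leaving it can linger in a session and come back along the same probe. Lingering costs about $\rho^t\approx\kappa^{\gamma-1}$, which is $\kappa^\gamma$ times the stationary probability of the target. The target needs many probes to make such returns rare.

**Effect of imbalance.** Fix $f$ and $\varepsilon$, and let $\kappa=n^a$. The worst-case size is $\Theta(n^{1+a\gamma}/\log n)$ for $1\le a\le1/\gamma$. It is $\Theta(n^2)$ for $a>1/\gamma$, the same order as for exact preservation. Table II gives the values. Nadege uses $f=4$.

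TABLE II: Exponents for relative error.

| $f$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Size exponent $1+\gamma$ at $\kappa=n$ | 1.772 | 1.900 | 1.944 | 1.964 |
| Threshold $1/\gamma$ | 1.296 | 1.111 | 1.059 | 1.037 |

## V. Conclusion and Future Work

We determined how many flows are needed to preserve the intrinsic fingerprint of an activity graph. Absolute accuracy costs about $1/\varepsilon$ flows per node. Relative accuracy costs a power of $\kappa$ per node, up to the trivial limit, with an exponent fixed by the number of layers.

Two gaps remain. We did not determine how the constant in Corollary 1 depends on $f$. When both $\kappa<n\log n$ and $\varepsilon<\kappa^{\gamma-1}$, our bounds differ by a factor $O_f(\log n)$. It would also be useful to attain Theorem 2 in one pass over the flows, and to treat the contextual fingerprint of [13], which our results do not cover.

## VI. Appendix

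### Proof of Proposition 1

At an internal node, the edges to the previous layer and those to the next layer have the same total weight. Hence the layer of the walk is itself a lazy simple random walk on the path $0,\dots,f$. Let $\varphi_t(i)$ be the probability that this walk, started at $i$, is at $i$ at time $t$ and has visited $0$.

Suppose that the current node is distributed on $l_i$ according to the loads, and condition on a move to a given adjacent layer. A node $v$ of that layer is reached with probability

$$\sum_{u\in l_i}p_u\frac{w_{uv}}{Wp_u}=p_v.$$

By induction, a walk started at $r$ is at every time distributed according to the loads, conditionally on its layer. The strong Markov property at the first visit to $r$ now gives (2).

The addition formula for the sine gives, for all $v\ne r$ including the last layer,

$$\sum_uw_{uv}\sigma_u=\theta d_v\sigma_v.\tag{5}$$

Since $\sigma_r=0$, the tilted degrees are $\theta\sigma_v^2d_v$. Let $S$ be $D^{-1/2}JD^{-1/2}$ with row and column $r$ removed. The normalized adjacency matrix of the tilted graph is then $S/\theta$, so $\frac12(I+S)=\rho(I-L)$. The left side is diagonally similar to the transition matrix of the lazy walk killed at $r$. This proves (3). □

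### Proof of Lemma 1

Both $L$ and $L'$ vanish on $\ker L$. Both are positive definite on $U=(\ker L)^\perp$, since $L'\succeq\frac{13}{14}L$. We may therefore restrict them to $U$, compress $E$ to $U$, and replace $e_v$ by its projection $e$. This changes neither $Y_{v,t}$ nor the difference of the return probabilities. Let $\mu(\lambda)$ be the squared norm of the projection of $e$ on the $\lambda$-eigenspace of $L$.

Let $\Gamma$ be the positively oriented boundary of the triangle with vertices $0$ and $(3\pm\mathrm i)/2$. It encloses $(0,1]$. For $z\in\Gamma$ and $\lambda\in[0,1]$,

$$|1-z|\le1-|z|/6,\qquad |z-\lambda|\ge(|z|+\lambda)/7.\tag{6}$$

The first inequality holds at the three vertices, and hence everywhere by convexity. For the second, the slanted sides make an angle $\alpha=\arctan(1/3)$ with the real axis, and $\sin(\alpha/2)>1/7$. On the vertical side, $|z-\lambda|\ge1/2$ and $|z|+\lambda<3$.

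Put $y(z)=L^{1/2}(z-L)^{-1}e$. By (6),

$$\|y(z)\|^2\le49\sum_\lambda\mu(\lambda)\frac{\lambda}{(|z|+\lambda)^2}.$$

For $\lambda\in(0,1]$ and $t\ge0$, integrating over the three sides gives

$$\oint_\Gamma\frac{|1-z|^t\lambda}{(|z|+\lambda)^2}\,|dz|\le2\int_0^\infty\frac{\exp(-tx/6)\,\lambda}{(x+\lambda)^2}\,dx+\exp(-t/4)\le\frac C{1+t\lambda}.$$

Here we used that the real integral is at most $\min\{1,6/(t\lambda)\}$. Consequently,

$$\oint_\Gamma|1-z|^t\,\|y(z)\|^2\,|dz|\le Cg_t(v).\tag{7}$$

(a) For $\lambda,\lambda'\in(0,1]$, the residue theorem gives

$$\frac1{2\pi\mathrm i}\oint_\Gamma\frac{(1-z)^t\,dz}{(z-\lambda)(z-\lambda')}=-\sum_{j=0}^{t-1}(1-\lambda)^j(1-\lambda')^{t-1-j}.$$

In an eigenbasis of $L$, this shows that

$$Y_{v,t}=\frac1{2\pi\mathrm i}\oint_\Gamma(1-z)^t\,y(z)y(z)^T\,dz.\tag{8}$$

We have $\|y(z)y(z)^T\|_*=\|y(z)\|^2$, and $\sum_t|z|\,|1-z|^t\le6$ by (6). So (a) follows from (7) at $t=0$.

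(b) Let $B(z)=L(z-L)^{-1}$. By (6), $\|B(z)\|\le7$. The Neumann series gives

$$e^T\big[(z-L')^{-1}-(z-L)^{-1}\big]e=\sum_{j\ge0}y(z)^TE\,(B(z)E)^j\,y(z).$$

The terms with $j\ge1$ sum to at most $14\|E\|^2\|y(z)\|^2$ in absolute value. Multiply the identity by $(1-z)^t/(2\pi\mathrm i)$ and integrate over $\Gamma$. The left side becomes $(I-L')^t[v,v]-q_t(v)$. The term $j=0$ becomes $\operatorname{tr}(EY_{v,t})$ by (8), and (7) bounds the rest. □

### Proof of Theorem 1

Consider one round with $m$ pieces, and let $L$, $q$, $g$ refer to its start. As $m\ge10n$, Step 3 imposes at most $n+m/10\le m/5$ constraints. Also $\sum_iA_i$ is an orthogonal projection. So Lemma 2 applies, and the round discards a constant fraction of the pieces.

The new weights are nonnegative and the degrees are unchanged. Hence the new matrix $L'$ again has spectrum in $[0,1]$. The range of each $L_i$ lies in that of $L$, so

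$$L'=L+L^{1/2}EL^{1/2},\qquad E=\sum_ix_iA_i,\qquad\|E\|\le16\sqrt{n/m}.$$

For large $C_0$, we have $\|E\|\le1/14$. Given $v$ and $t$, choose $t'\in T_v$ with $\|Y_{v,t}-Y_{v,t'}\|_*\le Cn/m$. Since $\operatorname{tr}(EY_{v,t'})=0$, we get $|\operatorname{tr}(EY_{v,t})|\le C(n/m)^{3/2}$. By Lemma 1(b), the round changes $q_t(v)$ by at most

$$C\Big(\frac nm\,g_t(v)+\Big(\frac nm\Big)^{3/2}\Big).\tag{9}$$

Let $m_j$ be the number of pieces at the start of round $j$. These numbers decrease geometrically and all exceed $C_0n/\eta$. Thus

$$\sum_j(n/m_j)^a\le C(\eta/C_0)^a\qquad\text{for }a\in\{\tfrac12,1,\tfrac32\}.$$

For large $C_0$, the norms $\|E\|$ therefore sum to at most $1/2$ over all rounds. So every intermediate matrix $L^{(j)}$ satisfies $L^{(j)}\succeq L^{(0)}/2$. It follows that $(I+tL^{(j)})^{-1}\preceq2(I+tL^{(0)})^{-1}$, so $g_t(v)$ never exceeds twice its initial value. Summing (9) over the rounds gives (4), again for large $C_0$. □

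### Proof of Theorem 2

The vector of edge weights is a nonnegative combination of the indicator vectors of the flows. By Carathéodory's theorem for cones, at most $n^2$ flows reproduce it exactly. This gives the first term in both minima.

For the second terms, apply Theorem 1 to the tilted flows with $\beta=\theta/(1+\theta)$, and give the original flows the same coefficients. The tilted degrees are preserved. By Proposition 1, so are the degrees $d_v$ for $v\ne r$, and hence $W$ and all loads. Therefore $h'_t(r)=h_t(r)$, and for $v\ne r$,

$$|h'_t(v)-h_t(v)|\le\rho^t\big(\eta g_t(v)+\eta^{3/2}\big).\tag{10}$$

(a) Take $\eta=\varepsilon/2$. The bound on $\|i'_v-i_v\|$ follows from $\sum_t\rho^{2t}\le(1-\rho)^{-1}=\sin^{-2}(\pi/(4f))\le4f^2$.

(b) We first show that, for $0<b<1$,

$$q_t(v)\le b\quad\Longrightarrow\quad g_t(v)\le\sqrt b+\frac4{\log(1/b)}.\tag{11}$$

Put $a=\frac14\log(1/b)$. The matrix $I-L$ has nonnegative entries and diagonal entries at least $1/2$. So $b\ge q_t(v)\ge2^{-t}$, which gives $a\le t/4$. For an eigenvalue $\lambda\le a/t$ we then have $(1-\lambda)^t\ge4^{-\lambda t}\ge\sqrt b$. Hence the spectral measure of $L$ at $e_v$ gives these eigenvalues mass at most $\sqrt b$. Every other eigenvalue satisfies $1/(1+t\lambda)\le1/a$. This proves (11).

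Take $\eta=c\,\varepsilon\kappa^{-\gamma}\log\kappa$, with $c$ a small absolute constant. Since $\gamma>3/4$, we have

$$\eta\le\tfrac12\varepsilon\kappa^{-\gamma/2},\qquad\sqrt\eta\le C/\log\kappa.$$

Fix $v\ne r$ and $t$, and put $H=h_t(v)/\rho^t$. By (10), it suffices to show that $\eta g_t(v)+\eta^{3/2}\le\varepsilon H$. Proposition 1 gives $H\ge q_t(v)$, and (1) gives

$$H\ge\rho^{-t}\,(2^{-t})^{1-\gamma}\,\kappa^{-\gamma}=\kappa^{-\gamma}.$$

If $H\ge\kappa^{-\gamma/2}$, then $\eta g_t(v)+\eta^{3/2}\le2\eta\le\varepsilon H$. Otherwise, (11) with $b=\kappa^{-\gamma/2}$ gives $g_t(v)\le C/\log\kappa$. In that case,

$$\eta g_t(v)+\eta^{3/2}\le\frac{C\eta}{\log\kappa}\le\varepsilon\kappa^{-\gamma}\le\varepsilon H.$$

The sub-bag has $O(n/\eta)$ flows, as required. □

### Proof of Theorem 3(a)

Take the block bag with $s=\lfloor\min\{n/4,1/\varepsilon\}\rfloor$ and $b=\lfloor n/(4s)\rfloor$. It has $f-1+2bs\le n$ nodes. With $P=JD^{-1}$, we have $h_2(v)=\frac14(1+P^2[v,v])$. In the last two layers, $P^2[v,v]\le1/s$. A sub-bag of absolute error $\varepsilon$ therefore has $P'^2[v,v]\le5/s$ there.

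Consider one copy of $K_{s,s}$ in the sub-bag. Rescale its edge weights $w_{uv}$, for $u\in l_{f-1}$ and $v\in l_f$, to sum to 1. Let $x_u$ and $y_v$ be the row and column sums. Counting two-step returns within the copy gives

$$\sum_v\frac{w_{uv}^2}{x_uy_v}\le\frac{10}s\ \text{ for each }u,\qquad\sum_u\frac{w_{uv}^2}{x_uy_v}\le\frac{10}s\ \text{ for each }v.$$

By Cauchy–Schwarz, the first sum is at least $x_u$, so $x_u\le10/s$. Average the second inequality with weights $y_v$. If the copy retains $m'$ edges, we obtain

$$\frac{10}s\ge\sum_{u,v}\frac{w_{uv}^2}{x_u}\ge\frac s{10}\sum_{u,v}w_{uv}^2\ge\frac s{10m'}.$$

Thus each copy retains at least $s^2/100$ flows. The total is at least $bs^2/100\ge ns/800$. □

### Proof of Theorem 3(b)

*Parameters.* Rounding down, we may assume that $\kappa$ is an integer. Take the scan bag with

$$t=\lceil\log\kappa\rceil,\quad s=\Big\lfloor\frac n{12f}\Big\rfloor,\quad N=\min\Big\{s,\Big\lfloor\frac\kappa{6ft}\Big\rfloor\Big\},\quad W=\frac{\kappa s\omega}{2f}.$$

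For large $n$, it has $1+f(s+1)+N\le n$ nodes, and $s/t\le N\le s$. The weight through a target is thus $s\omega\in[1/t,1]$. Since $W\ge3s$, the background flow has weight at least 1. So each target has stationary probability exactly $1/\kappa$, and no node has less. All weights are rational and can be scaled to integer counts. We also have

$$2^{-t}\le1/\kappa,\qquad\rho^t\ge\tfrac12\kappa^{\gamma-1}.\tag{12}$$

Consider a sub-bag of relative error $\varepsilon$, scaled to total weight $W$. Letting time tend to infinity shows that $|\pi'_u-\pi_u|\le\varepsilon\pi_u$, and hence $|p'_u-p_u|\le\varepsilon p_u$, for every node $u$. By (2), for every time $j$,

$$|k'_j(u)-k_j(u)|\le\varepsilon k_j(u)+2\varepsilon p_u.\tag{13}$$

*Sessions retain the walk.* First consider a bag with a single flow. In its tilted graph, the node in layer $f-1$ has stationary probability

$$\frac{2\theta^2}{1+2\sum_{i=1}^{f-1}\sin^2(\pi i/(2f))}=\frac{2\theta^2}f\ge\frac1f.$$

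By (3), this node has $k_j\ge\rho^j/f$ for all $j$.

Along a session of the scan bag, the transition probabilities out of nodes other than $r$ are those of the single flow, with one exception. The step from $a_i$ to the end of the session is less likely, by a factor $1/(1+1/t)$. Counting only walks inside the session gives

$$k_{t-2}(a_i)\ge(1+1/t)^{-t}\,\frac{\rho^t}f\ge\frac{\rho^t}{3f}.$$

Moreover, $p_{a_i}\le2/W\le4ft/\kappa$. By (12), this is at most $\rho^t/(12f)$ once $n$, and hence $\kappa$, is large in terms of $f$. Since $\varepsilon\le1/2$, (13) yields

$$k'_{t-2}(a_i)\ge\frac{\rho^t}{12f}.\tag{14}$$

*Returns to a target in the original bag.* Let $v$ be a target, and let $X_j$ be the lazy walk started at $v$ and stopped at $r$. By (5), $\mathbb E[\sigma_{X_j}]=\rho^j$. Since $\sigma_u\ge1/f$ for $u\ne r$, the walk avoids $r$ up to time $j$ with probability at most $f\rho^j$.

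From any other node, the probability of stepping to $v$ is at most $\omega/4$. A returning walk either never moves, or enters $v$ for a last time and then stays. As $\rho-1/2>1/4$, this gives

$$k_t(v)\le2^{-t}+\frac{f\omega}4\sum_{j=0}^{t-1}\rho^j\,2^{-(t-1-j)}\le2^{-t}+f\omega\rho^t.\tag{15}$$

*Returns to a target in the sub-bag.* Suppose that $v$ keeps $\Delta$ probes, with weights $w'_i$ summing to $Z$. The bounds on the loads give $Z\ge s\omega/2$ and $d'_{a_i}\le6$. Count the walk that never moves, together with the walks that step to some $a_i$, are at the same $a_i$ after $t-2$ further steps without visiting $r$, and step back. By (14) and Cauchy–Schwarz,

$$k'_t(v)\ge2^{-t}+\sum_i\frac{w'_i}{2Z}\cdot\frac{\rho^t}{12f}\cdot\frac{w'_i}{12}\ge2^{-t}+\frac{s\omega\rho^t}{576f\Delta}.\tag{16}$$

*Comparison.* Insert (15) and (16) in (13), and use $p_v=2f/\kappa$ and $2^{-t}\le1/\kappa$. We obtain

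$$\frac{s\omega\rho^t}{576f\Delta}\le2f\omega\rho^t+\frac{5f\varepsilon}\kappa.$$

Dividing by $f\omega\rho^t$ and using (12) gives

$$\frac s{576f^2\Delta}\le2+10\,\varepsilon tN\kappa^{-\gamma}.$$

This holds for each of the $N$ targets, and different targets use different flows. The sub-bag therefore has at least

$$\frac{cs}{f^2}\min\Big\{N,\frac{\kappa^\gamma}{\varepsilon t}\Big\}$$

flows. Substituting the values of $s$, $N$ and $t$ completes the proof. □
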